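# The Power of Locality in Approximate MDP Homomorphisms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we determine how much an approximate MDP homomorphism can gain by being *local*, that is, by varying with depth in the search graph, once the search reaches every state. Suppose a local homomorphism has at most $W\ge3$ abstract states per layer, $\ell_1$ transition error $\epsilon_T$ and reward error $\epsilon_R$, and that $W$ consecutive layers contain all states. We show that there is then a *global* homomorphism with at most $W$ abstract states and errors $(2W-4)\epsilon_T$ and $(2W-2)\epsilon_R$. Both factors are exact for $0<\epsilon_T,\epsilon_R\le 1/(8W)$. If either is lowered, there are arbitrarily large two-action MDPs in which no two states can be merged globally, although the local homomorphism uses only the parity of the depth. With $O(\log W)$ actions, a gap of the same order in reward error persists when the global abstraction may be randomized and is charged only for its average errors.

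**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]: Problem Solving, Control Methods, and Search

**General Terms:** Theory

**Keywords:** Abstraction; MDP homomorphisms; Planning; Lower bounds

## 1. INTRODUCTION

An approximate homomorphism replaces an MDP by a smaller one with nearly the same rewards and transitions [1, 2]. Jiang, Singh and Lewis [3] proposed building such abstractions for UCT locally, one layer of the search graph at a time, and later planners have followed them [4, 5]. They argue that locality and approximation together make good abstractions more prevalent. Their formal separation is a small grid world that has an exact local homomorphism at depth four but no nontrivial global one.

Locality can help for two simple reasons: some states are not reachable at a given depth, and some differences lie beyond the horizon. Once both are removed, *exact* local homomorphisms are no smaller than global ones. We ask what is left when approximation is allowed, and obtain four results.

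1) There are arbitrarily large MDPs, with all transition probabilities positive, that have $W$ abstract states per layer at every root and depth, yet admit no global merge until the error is multiplied by about $2W$ (Theorem 1). The algorithm of [3] can find the local abstraction.

2) The factors in these examples are the largest possible, given $W\ge3$ consecutive layers that contain all states. This holds even for abstractions that depend on the whole history (Theorem 2).

3) With $O(\log W)$ actions, the separation holds, up to a constant factor in the reward error, against randomized global abstractions with small average errors (Theorem 4).

4) In deterministic MDPs, an abstraction of period $p$ with transition error below 1 can be made global with $W^p$ states. This is attained for $W=2$ and $p$ a power of two (Theorem 7).

One consequence is that a variable with no effect on rewards or on the other variables can be essential for abstraction. Adding a bit that flips at each step can shrink the smallest approximate homomorphism from an arbitrarily large size to $2W$.

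The closest earlier work lies in automata theory and verification. The exact case of Theorem 2 is in essence Moore's argument that partition refinement stabilizes [6]. Paull and Unger [7] minimize incompletely specified machines using overlapping sets of states. Kiefer and Tang [8] study approximate quotients of Markov chains. Spork et al. [9] separate several notions of approximate bisimulation, and observe that a perturbation-based notion can distinguish exactly bisimilar chains. Time dependence is also known to help policies in stationary problems [10]. We know of no earlier sharp comparison of local and global approximate homomorphisms.

### 1.1 Preliminaries: global and local homomorphisms

MDPs are finite, with states $S$, transitions $T$ and rewards $R(s,a)\in[0,1]$. For a map $h$ on $S$, let $T_h(s,a)$ be the distribution of $h(s')$ when $s'\sim T(s,a,\cdot)$. As in [3], a **global $(\epsilon_T,\epsilon_R)$-homomorphism** is a map $h:S\to\tilde S$ for which there are abstract rewards $\tilde R$ and probability vectors $\tilde T$ with
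$$|R(s,a)-\tilde R(h(s),a)|\le\epsilon_R,\qquad \|T_h(s,a)-\tilde T(h(s),a)\|_1\le\epsilon_T \tag{1}$$
for all $s,a$. It is **trivial** if it is injective. If $h(s)=h(t)$, then
$$|R(s,a)-R(t,a)|\le2\epsilon_R,\qquad\|T_h(s,a)-T_h(t,a)\|_1\le2\epsilon_T. \tag{2}$$

Fix a root and a depth $H$, and let layer $S_d$ consist of the states reachable in exactly $d$ steps. A **local homomorphism** is a sequence of maps $h_d:S_d\to\tilde S_d$, with $h_H$ constant, that satisfies (1) for $d<H$. Here $h_d$ is applied to the current state, $h_{d+1}$ is applied to the next state, and $\tilde R,\tilde T$ may depend on $d$. Its **width** is $\max_d|\tilde S_d|$. A layer $d<H$ is **full** if $S_d=S$.

We use one weaker and one stronger notion. A **history-dependent** local homomorphism is defined in the same way on the search tree, so that $h_d$ may depend on the whole path from the root, as in [11]. A **period-$p$ homomorphism** is an infinite sequence of maps with $h_{d+p}=h_d$, each defined on all of $S$ and satisfying (1) there. It gives a local homomorphism at every root and depth.

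## 2. THE PARITY OF THE DEPTH HELPS

**Theorem 1.** *Let $W\ge3$ and $0<\epsilon_T,\epsilon_R\le1/(8W)$. For each of the following statements there are arbitrarily large two-action MDPs, with all transition probabilities positive, that satisfy it.*

*(a) Rewards are binary, and there is a period-2 homomorphism of width $W$ with errors $(\epsilon_T,0)$. Every global $(\delta_T,\delta_R)$-homomorphism with $\delta_T<(2W-4)\epsilon_T$ and $\delta_R<1/2$ is trivial.*

*(b) There is a period-2 homomorphism of width $W$ with errors $(\epsilon_T,\epsilon_R)$. Every global $(\delta_T,\delta_R)$-homomorphism with $\delta_T<(2W-2)\epsilon_T$ and $\delta_R<(2W-2)\epsilon_R$ is trivial.*

For example, take $\epsilon_T=1/(8W)$ and $W\ge10$ in (a). The local error is as small as we like, while global errors below $(1/5,1/2)$ allow no compression.

**A corridor and its two pairings.** Let $L\ge2$ be even. The positions $0,\dots,L$ have two pairings, each with $L/2+1$ cells:
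$$P_0:\ \{0,1\},\{2,3\},\dots,\{L\},\qquad P_1:\ \{0\},\{1,2\},\dots,\{L-1,L\}.$$
A step left or right, stopping at the walls, maps each cell of one pairing into a cell of the other. Now consider the vector indexed by positions
$$\alpha=(\tfrac12,-1,1,-1,\dots,-1,\tfrac12).$$
It has sum zero and $\|\alpha\|_1=L$. Summing it over the cells of either pairing leaves a vector of norm 1. A perturbation along $\alpha$ therefore looks $L$ times larger to an abstraction that knows the exact position.

**Domain description.** Take $L=2W-4$ in (a) and $L=2W-2$ in (b), so that $L\epsilon_T<1/4$. Let $n$ be any odd number. The ordinary states are pairs $(i,z)\in\{0,\dots,L\}\times\mathbb Z_n$, and $u$ is the uniform distribution on them. Write $e_s$ for the point mass at $s$.

- In (a), ordinary states have reward 0, and an additional state $\star$ has reward 1. Put $\nu=\frac12u+\frac12e_\star$. Both actions at $\star$ draw the next state from $\nu$.
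- In (b), state $(i,z)$ has reward $2i\epsilon_R$, and $\nu=u$.

Let $\xi(0)=1$ and $\xi(z)=-1$ for $z\ne0$. Let $v$ be the signed measure with $v(i,z)=\alpha_i/n$. The transitions are
$$T((i,z),\text{right})=\tfrac12e_{(\min(i+1,L),\,z+1)}+\tfrac12\nu+\epsilon_T\,\xi(z)\,v,$$
$$T((i,z),\text{left})=\tfrac12e_{(\max(i-1,0),\,z+1)}+\tfrac12\nu+i\epsilon_T(e_\star-u),$$
where the last term of the second line is omitted in (b). All probabilities are positive because $\epsilon_T<1/(4(L+1))$. We call the state in the first term the *intended successor*.

*Proof of Theorem 1.* Let $h_d(i,z)$ be the cell of $i$ in $P_{d\bmod2}$, and in (a) give $\star$ its own abstract state. The width is $W$, and merged states have merged intended successors. For *right*, take $\tilde T$ to be the abstract distribution without the term in $v$, which gives error $\epsilon_T$. For *left*, the distributions of two paired positions differ by at most $2\epsilon_T$, so their midpoint gives error at most $\epsilon_T$. The reward error is 0 in (a) and $\epsilon_R$ in (b).

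Now let $h$ be a global homomorphism with the stated errors, and write $s\sim t$ when $h(s)=h(t)$. In (a), $\star$ is alone in its class by (2).

*Step 1: merged states have merged intended successors.* Otherwise the first terms of their abstract transition distributions differ by 1 in norm. The last terms differ by at most $2L\epsilon_T<1/2$. The total distance then exceeds $1/2>2\delta_T$, contradicting (2).

*Step 2: merged states have the same position.* Suppose $(i,z)\sim(j,z+\Delta)$ with $i<j$. Moving left $j-1$ times gives $(0,y)\sim(1,y+\Delta)$ for some $y$. Moving right and then left replaces $y$ by $y+2$. Since $n$ is odd, the relation holds for every $y$. Moving right then gives
$$(k,y)\sim(k+1,y+\Delta)\qquad\text{for all }k<L\text{ and all }y.$$
Hence $(0,0)\sim(L,L\Delta)$. In (a), the probabilities of reaching $\star$ from these two states under *left* differ by $L\epsilon_T$, so their abstract distributions differ by at least $2L\epsilon_T>2\delta_T$. In (b), their rewards differ by $2L\epsilon_R>2\delta_R$. Both contradict (2).

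*Step 3: merged states are equal.* Suppose $(i,z)\sim(i,z')$ with $z\neq z'$. By Step 1 we may advance both states until $z=0$. Under *right*, their distributions of the next position differ by $2\epsilon_T\alpha$. By Step 2 the abstract state determines the position, so their abstract distributions differ by at least $2L\epsilon_T>2\delta_T$. This contradicts (2). ∎

### 2.1 Two consequences

Algorithm 1 of [3] works upward from the last layer. It attaches a state to an existing representative if their rewards and abstract transition distributions are within the input thresholds for every action. Otherwise it makes the state a new representative.

**Claim:** On the MDP of Theorem 1(a), with input $(2\epsilon_T,0)$ and states scanned by increasing position, that algorithm returns width at most $W$ at every root and depth.

*Proof.* The root layer has one state, and the others are full. Layer $H-1$ separates only $\star$. In layer $H-2$, ordinary states at positions $i,j$ have distance 0 under *right* and $2|i-j|\epsilon_T$ under *left*, so the scan produces $P_0$.

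Suppose a layer uses one pairing. In the layer above, states whose positions share a cell of the other pairing pass the test, by the first paragraph of the preceding proof. Positions at distance two or more fail it through their probabilities of reaching $\star$. Any remaining pair of positions is sent to different cells by one of the two moves, and so has distance above $1/2$, as in Step 1. Thus the pairings alternate. ∎

**Claim:** Exact minimization can destroy every nontrivial approximate homomorphism of a given accuracy, even when one of bounded size existed beforehand.

*Proof by example.* Take $M$ from Theorem 1(a), and add a bit $b$ that flips at each step and affects nothing else. The map $(s,b)\mapsto(h_b(s),b)$ is a global $(\epsilon_T,0)$-homomorphism with $2W$ abstract states. Dropping the bit is an exact homomorphism onto $M$, which is arbitrarily large and has only trivial $(\epsilon_T,0)$-homomorphisms. ∎

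## 3. BOUNDING THE GAIN FROM LOCALITY

The examples use one bit of information about the depth. Our main result shows that no further information about the history can produce larger factors.

**Theorem 2 (Main Result).** *Let $W\ge3$. Suppose an MDP has a local $(\epsilon_T,\epsilon_R)$-homomorphism of width at most $W$, possibly history-dependent, with $W$ consecutive full layers. Then it has a global homomorphism with at most $W$ abstract states and errors*
$$\big((2W-4)\epsilon_T,\ (2W-2)\epsilon_R\big).$$

By Theorem 1, neither factor can be lowered, even if we ask only that some two states be merged. If the transition graph is strongly connected and aperiodic, all sufficiently deep layers are full.

The proof uses a geometric lemma. Let $F$ map a finite set $X$ into a closed convex subset $K$ of a finite-dimensional normed space. For $Y\subseteq X$, let $\operatorname{rad}Y$ be the least radius of a ball that contains $F(Y)$ and has its center in $K$.

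**Lemma 3.** *Let $m\ge2$. Suppose we are given several covers of $X$, each by at most $m$ nonempty sets, called blocks. If every block has radius at most $\epsilon$, and the intersection graph of all the blocks is connected, then $\operatorname{rad}X\le(2m-2)\epsilon$.*

*Proof.* Suppose two intersecting sets have radii $r,r'$ and centers $c,c'$. Then $\|c-c'\|\le r+r'$, and their union has radius at most $r+r'$. When $r+r'>0$, a suitable center is $(rc+r'c')/(r+r')$. This gives the following rule.

(∗) If a connected union of blocks is covered by $j$ of its nonempty subsets, with radii summing to $r$, then its radius is at most $r+(j-1)\epsilon$.

To see this, repeatedly merge two of the subsets. Either two of them intersect, or some block meets two of them and can be merged with both.

If some cover has fewer than $m$ blocks, or has two intersecting blocks, then $X$ is covered by at most $m-1$ sets of total radius at most $m\epsilon$. Rule (∗) finishes the proof.

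Otherwise every cover is a partition into exactly $m$ blocks. By connectivity, two covers $P,P'$ differ. Their bipartite intersection graph has a component that is not a single edge. Say it contains $k$ blocks of $P$ and $k'$ of $P'$, where by symmetry $k\ge k'$, and so $k\ge2$. Let $Y$ be the union of these blocks. We claim that $\operatorname{rad}Y\le(2k-2)\epsilon$.

If $k'<k$, rule (∗) gives $(2k'-1)\epsilon$, which suffices. If $k'=k$, there are three cases.

- *Some block meets three blocks of the other partition.* Merge these four blocks. Then $Y$ is covered by $k-2$ sets of total radius at most $(k+1)\epsilon$, and (∗) gives the claim.
- *The component is a path.* Each end block is contained in its neighbor, so the $2k-2$ inner blocks cover $Y$. Merge them in order.
- *The component is a cycle.* Let $c,c'$ be the centers of two opposite blocks. Any $y\in Y$ lies in two consecutive blocks, say numbers $i$ and $i+1$, on a half-cycle numbered $0,\dots,k$. Thus $\|F(y)-c\|\le(2i+1)\epsilon$ and $\|F(y)-c'\|\le(2k-2i-1)\epsilon$. The midpoint of $c,c'$ gives radius $k\epsilon\le(2k-2)\epsilon$.

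Finally, apply (∗) to $Y$ and the other $m-k$ blocks of $P$. This gives
$$\operatorname{rad}X\le(2k-2)\epsilon+2(m-k)\epsilon=(2m-2)\epsilon.\qquad∎$$

*Proof of Theorem 2.* Number the given full layers $1,\dots,W$. The block of an abstract state is the set of final states of the histories mapped to it. The nonempty blocks of each layer cover $S$.

Let $J_k$ be the finest partition of $S$ in which every block of layers $1,\dots,k$ lies within a class. Then $|J_1|\le W$, and $J_{k+1}$ coarsens $J_k$.

If $J_W$ has one class, map all states to a single abstract state. The transition error is zero. For each action, Lemma 3 with $m=W$ and $F(s)=R(s,a)$ gives reward error at most $(2W-2)\epsilon_R$.

Otherwise the $W$ numbers $|J_k|$ all lie between 2 and $W$, so $J_k=J_{k+1}$ for some $k<W$. Let $h$ map each state to its class in $J_k$. Every block of layers $1,\dots,k+1$ lies in one class. We may therefore map each abstract state of those layers to its class, choosing any class for an empty block.

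Mapping distributions forward does not increase $\ell_1$ distance. Hence, for each action $a$ and each block of layers $1,\dots,k$, the vectors $T_h(s,a)$ on that block lie within $\epsilon_T$ of one probability vector.

Fix a class $X$. Its blocks from layers $1,\dots,k$ have a connected intersection graph. Each layer contributes at most $W-1$ of them, since there is another class to cover. Apply Lemma 3 with $m=W-1$, first to $T_h(\cdot,a)$ in the probability simplex and then to $R(\cdot,a)$. The resulting centers define $\tilde T(X,a)$ and $\tilde R(X,a)$, with errors at most $(2W-4)\epsilon_T$ and $(2W-4)\epsilon_R$. ∎

**Claim:** $W-1$ full layers do not suffice.

*Proof by example.* Take states $\mathbb Z_n$ with $n>W$, one action, and reward 1 at state 0 only. With probability $1/2$ the state increases by one, and otherwise it is redrawn uniformly. Let $H=W$, so that layers $1,\dots,W-1$ are full. In layer $d\ge1$, keep $0,-1,\dots,-(W-1-d)$ separate and merge the rest. This is exact and has width $W$.

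If a global homomorphism with both errors below $1/2$ merges two states, (2) forces it to merge their successors. It eventually merges 0 with another state, contradicting the reward condition. ∎

## 4. AVERAGING AND RANDOMIZATION DO NOT CLOSE THE GAP

Theorem 1 uses the requirement that (1) hold at every state. Learned abstractions are often trained on expected errors instead [12], and may be randomized. We now allow both relaxations on the global side.

**Notation & Objective of Analysis:** An *encoder* is a stochastic matrix $q$ from $S$ to a finite set $\tilde S$. Let $T_a$ be the transition matrix of action $a$. Draw $s$ and $a$ uniformly and independently, and draw $c\sim q(s,\cdot)$. The average errors are
$$\bar\delta_T=\mathbb E\|(T_aq)(s,\cdot)-\tilde T(c,a)\|_1,\qquad\bar\delta_R=\mathbb E|R(s,a)-\tilde R(c,a)|.$$
For a deterministic encoder these are the averages of the errors in (1). Our objective is a lower bound on $|\tilde S|$.

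**Theorem 4.** *There is an absolute constant $C$ with the following property. For $W\ge2$ and $0<\epsilon\le1/W$, there are arbitrarily large MDPs with $O(\log W)$ actions such that:*

1. *every action preserves the uniform distribution, and all layers from depth 2 onward are full;*
2. *there is a period-2 homomorphism of width $W$ with errors $(0,\epsilon)$;*
3. *every encoder with $\bar\delta_R\le W\epsilon/16$ has $|\tilde S|\ge(1-C\bar\delta_T)|S|$.*

The proof combines two known ideas. Expansion forces almost invariant structures to be close to invariant ones, as in Abért and Elek [13]. The Fourier coefficients of an idempotent measure are 0 or 1, as in the classical theory of Kawada and Itô [14].

**Expanders.** Kassabov [15] proved that the symmetric groups $\mathrm{Sym}(n)$ have generating sets of bounded size whose Cayley graphs are expanders, uniformly in $n$. Add inverses and copies of the identity to such a set. This gives an inverse-closed multiset $\Sigma$ of bounded size whose averaging operator has spectrum in $[0,1-\beta]$ on functions of mean zero, for an absolute $\beta\in(0,1/2]$. The same holds for every transitive action of $\mathrm{Sym}(n)$, by lifting functions to the group.

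We use two standard consequences of a spectral gap $\beta$. For a uniform point $w$ and a random generator $g$,
$$\operatorname{Var}\phi\le\frac1{2\beta}\mathbb E|\phi(gw)-\phi(w)|^2,\qquad \mathbb E|\phi-\mathbb E\phi|\le\frac1\beta\mathbb E|\phi(gw)-\phi(w)|. \tag{3}$$
The second inequality, for real $\phi$, follows by applying the first to the indicators of the sets $\{\phi>t\}$ and integrating over $t$.

Let $N=2W$. Choose a multiset $B=-B$ of $O(\log W)$ odd residues modulo $N$ such that
$$|\mathbb E_{b\in B}\cos(2\pi kb/N)|\le1/2\qquad\text{for }k\in\mathbb Z_N\setminus\{0,W\}.$$
Each of these cosines has mean zero over all odd residues. By Hoeffding's inequality and a union bound, $\lceil8\ln(4N)\rceil$ random odd residues, together with their negatives, work with positive probability.

**Domain description.** Let $n$ be even, and let $f:\{1,\dots,n\}\to\{\pm1\}$ take each value equally often. States are pairs $(x,z)\in\mathbb Z_N\times\{1,\dots,n\}$. Under every action the reward is
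$$\tfrac12+\tfrac12W\epsilon\cos(2\pi x/N).$$
Half of the actions are *moves* $(x,z)\mapsto(x+b,\sigma z)$, one for each $(b,\sigma)\in B\times\Sigma$. The other half are copies of a *probe*. It draws the next state $(x',z')$ uniformly subject to $(-1)^{x'}=f(z)$.

Every action preserves the uniform distribution, and two probes can reach any state. This proves item 1.

For item 2, let $h_d$ record the pair $\{y,y+1\}$, with $y\equiv d\pmod2$, that contains $x$. An odd shift maps these pairs onto the pairs of the next layer. A probe gives the uniform distribution on the pairs, whatever $z$ is. Rewards within a pair differ by at most $\pi\epsilon/2\le2\epsilon$.

The averaging operator of the moves is the tensor product of those of $B$ and $\Sigma$. The former has a simple eigenvalue 1, and its other eigenvalues are at most $1/2$. Thus (3) holds on $S$ when $g$ is a random move.

We prove item 3 with the help of two lemmas. Fix an encoder with $\bar\delta_R\le W\epsilon/16$, and write $\delta=\bar\delta_T$ and $\eta=28\delta/\beta$. Given $s$ and $c$ as above, draw $\tilde s=(\tilde x,\tilde z)$ independently from the posterior distribution of $s$ given $c$. The transition matrix from $s$ to $\tilde s$ is
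$$\Pi(s,\tilde s)=\sum_c\frac{q(s,c)\,q(\tilde s,c)}{\sum_tq(t,c)},$$
where unused abstract states are omitted. This matrix is symmetric, stochastic and positive semidefinite. Since $q^2\le q$ entrywise,
$$|\tilde S|\ge\operatorname{tr}\Pi=|S|\Pr(\tilde s=s). \tag{4}$$

For a matrix $A$, put $\|A\|=|S|^{-1}\sum_{s,t}|A(s,t)|$. This norm is unchanged by transposition and by permuting rows or columns. Right multiplication by a stochastic matrix does not increase it.

**Lemma 5.** *For a random move $g$, we have $\mathbb E_g\|T_g\Pi T_g^\top-\Pi\|\le8\delta$. Also, $\|\Pi-\Pi^2\|\le12\delta$.*

*Proof.* Let $\delta_a$ be the average transition error of action $a$. The pairs $(s,c)$ and $(\tilde s,c)$ have the same distribution, so
$$\mathbb E\|(T_aq)(s,\cdot)-(T_aq)(\tilde s,\cdot)\|_1\le2\delta_a.$$
Applying the posterior to both distributions gives
$$\mathbb E\|(T_a\Pi)(s,\cdot)-(T_a\Pi)(\tilde s,\cdot)\|_1\le2\delta_a. \tag{5}$$
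By convexity, $\|T_a\Pi-\Pi T_a\Pi\|\le2\delta_a$. Apply this to $g$, and in transposed form to $g^{-1}$, to obtain
$$\|T_g\Pi-\Pi T_g\|\le2\delta_g+2\delta_{g^{-1}}.$$
Moves are half of the actions, so $\mathbb E_g\delta_g\le2\delta$. The first claim follows. For the second, average over $g$ the inequality
$$\|\Pi-\Pi^2\|=\|T_g\Pi-T_g\Pi^2\|\le\|T_g\Pi-\Pi T_g\Pi\|+\|(\Pi T_g-T_g\Pi)\Pi\|.\qquad∎$$

Let $\chi_k(x)=e^{2\pi ikx/N}$, regarded also as a function of the state. Define
$$\lambda_k=\mathbb E\chi_k(\tilde x-x)=\langle\chi_k,\Pi\chi_k\rangle\in[0,1],$$
with inner products taken under the uniform distribution.

**Lemma 6.** *If $\eta<1/5$, then $\lambda_k\ge1-\eta$ for every $k$.*

*Proof.* Put $\phi_k(s)=\sum_{\tilde s}\Pi(s,\tilde s)\chi_k(\tilde x-x)$, which has mean $\lambda_k$. Applying a move to both states preserves $\tilde x-x$. Lemma 5 therefore gives $\mathbb E|\phi_k(gs)-\phi_k(s)|\le8\delta$. Since $|\phi_k|\le1$, inequality (3) gives $\operatorname{Var}\phi_k\le8\delta/\beta$. On the other hand,
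$$\mathbb E|\phi_k|^2=\langle\chi_k,\Pi^2\chi_k\rangle\ge\lambda_k-12\delta.$$
Hence $\lambda_k(1-\lambda_k)\le12\delta+8\delta/\beta\le\eta/2$, and so
$$\lambda_k\le\eta\quad\text{or}\quad\lambda_k\ge1-\eta. \tag{6}$$

The reward decides the case $k=1$. Let $r(s)=\cos(2\pi x/N)$. The rewards of $s$ and $\tilde s$ differ by at most $2\bar\delta_R$ on average, so $\mathbb E|r(s)-r(\tilde s)|\le1/4$. Since $|r|\le1$ and $\mathbb Er^2=1/2$,
$$1-2\langle r,\Pi r\rangle=\mathbb E(r(s)-r(\tilde s))^2\le\tfrac12.$$
Positive semidefiniteness gives $\lambda_1\ge\langle r,\Pi r\rangle\ge1/4$. By (6), $\lambda_1\ge1-\eta$.

Finally, $1-\lambda_k=\frac12\mathbb E|\chi_k(\tilde x-x)-1|^2$. The triangle inequality gives
$$\sqrt{1-\lambda_{k+1}}\le\sqrt{1-\lambda_k}+\sqrt{1-\lambda_1}.$$
If $\lambda_k\ge1-\eta$, then $\lambda_{k+1}\ge1-4\eta>\eta$, and (6) improves this to $\lambda_{k+1}\ge1-\eta$. Induction completes the proof. ∎

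*Proof of item 3.* Take $C=140/\beta$, so that $C\delta=5\eta$. There is nothing to prove unless $\eta<1/5$. In that case Lemma 6 gives
$$\Pr(\tilde x=x)=\frac1N\sum_{k=0}^{N-1}\lambda_k\ge1-\eta.$$

Choose a probe $a$ with $\delta_a\le2\delta$, and let $\chi=\chi_W=(-1)^x$. We have $T_a\chi=f$ and $\mathbb E|\chi-\Pi\chi|=1-\lambda_W\le\eta$. Because $T_a$ preserves the uniform distribution, $\mathbb E|f-T_a\Pi\chi|\le\eta$. Together with (5), this gives $\mathbb E|f(z)-f(\tilde z)|\le2\eta+4\delta$. Equivalently,
$$\Pr(f(z)\ne f(\tilde z))\le\eta+2\delta. \tag{7}$$

Let $\mu$ be the distribution of $(z,\tilde z)$. Let $D$ be the set of ordered pairs of distinct elements, and put $\theta=\mu(D)$. Summing out $x$ and $\tilde x$ in Lemma 5 gives
$$\mathbb E_\sigma\sum_{(z,\tilde z)\in D}|\mu(\sigma z,\sigma\tilde z)-\mu(z,\tilde z)|\le8\delta.$$
The action of $\mathrm{Sym}(n)$ on $D$ is transitive, so (3) gives $\sum_D\big|\mu-\theta/|D|\big|\le8\delta/\beta$. At least half of the pairs in $D$ have different values of $f$. By (7),
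$$\theta/2-8\delta/\beta\le\eta+2\delta,$$
and hence $\theta\le3\eta$. Thus $\Pr(\tilde s=s)\ge1-4\eta$, and (4) completes the proof. ∎

## 5. DETERMINISTIC DOMAINS NEED LONG PERIODS

Both constructions above hide information in a distribution that neither pairing can resolve. In deterministic MDPs this is impossible, and the gain in size is limited by the period.

**Theorem 7.** *(a) If a deterministic MDP has a period-$p$ homomorphism of width $W$ with errors $(\epsilon_T,\epsilon_R)$ and $\epsilon_T<1$, then it has a global $(0,\epsilon_R)$-homomorphism with at most $W^p$ abstract states.*

*(b) For each power of two $p\ge2$, there is a deterministic two-action MDP with $2^p$ states, and all layers from depth $p$ onward full, that has a period-$p$ homomorphism of width 2 with errors $(0,1/4)$. Every global homomorphism with $\delta_T<1$ and $\delta_R<1/2$ is trivial.*

*Proof.* Distinct point masses have distance 2. Thus, when the transition error is below 1, merged states have merged successors. For (a), it follows that $h=(h_0,\dots,h_{p-1})$ is a global homomorphism with the stated errors.

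For (b), let the states be the elements of $\mathbb F_2[X]/(X^p-1)$, and let action $a\in\{0,1\}$ send $u$ to $Xu+a$. The last $p$ actions can add any element, which gives the full layers. Give reward 0 to the zero element, reward 1 to $w=1+X+\dots+X^{p-1}$, and reward $1/2$ to all other states.

Let $h_d(u)$ be the coefficient of $X^{d\bmod p}$. Then $h_{d+1}(Xu+a)$ is determined by $h_d(u)$, $a$ and $d$. Each $h_d$ separates 0 from $w$, so the errors are $(0,1/4)$.

Now consider a global homomorphism with $\delta_T<1$. Its equivalence relation is preserved by both actions, and hence by the finite group they generate. This group contains multiplication by $X$ and all translations, so the classes are the cosets of an ideal. Since $X^p-1=(X+1)^p$, every nonzero ideal contains $(X+1)^{p-1}=w$. Merging 0 with $w$ requires $\delta_R\ge1/2$, so the ideal is zero. ∎

In the MDP of (b), any period-$p'$ homomorphism with errors below $(1,1/2)$ has width at least $2^{p/p'}$, by (a). So no fixed period can replace knowledge of the depth in general.

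## 6. CONCLUSION AND FUTURE WORK

We have given a sharp form of the thesis of [3] that locality and approximation are more powerful together. With $W\ge3$ consecutive full layers, exact local homomorphisms of width $W$ give no saving over global ones. Approximate ones can save an unbounded number of states, and the worst-case cost of making them global is a factor of exactly $2W-4$ in transition error and $2W-2$ in reward error.

These results concern state abstractions under the $\ell_1$ definition (1) and its averaged form. They do not bound the number of trajectories UCT needs, and they do not cover action abstraction or aggregation by bisimulation metrics [16]. We leave open whether Theorem 4 holds with a number of actions independent of $W$.

## 7. REFERENCES

[1] B. Ravindran and A. G. Barto. Approximate homomorphisms: A framework for non-exact minimization in Markov decision processes. In *5th International Conference on Knowledge-Based Computer Systems*, 2004.

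[2] E. Even-Dar and Y. Mansour. Approximate equivalence of Markov decision processes. In *Learning Theory and Kernel Machines*, pages 581–594, 2003.

[3] N. Jiang, S. Singh, and R. Lewis. Improving UCT planning via approximate homomorphisms. In *AAMAS*, 2014.

[4] A. Anand, A. Grover, Mausam, and P. Singla. ASAP-UCT: Abstraction of state-action pairs in UCT. In *IJCAI*, 2015.

[5] L. Xu et al. Elastic Monte Carlo tree search with state abstraction for strategy game playing. arXiv:2205.15126, 2022.

[6] E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, pages 129–153, 1956.

[7] M. C. Paull and S. H. Unger. Minimizing the number of states in incompletely specified sequential switching functions. *IRE Transactions on Electronic Computers*, EC-8:356–367, 1959.

[8] S. Kiefer and Q. Tang. Approximate bisimulation minimisation. In *FSTTCS*, 2021.

[9] T. Spork, C. Baier, J.-P. Katoen, J. Piribauer, and T. Quatmann. A spectrum of approximate probabilistic bisimulations. In *CONCUR*, 2024.

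[10] B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In *NIPS*, 2012.

[11] J. Hostetler, A. Fern, and T. Dietterich. State aggregation in Monte Carlo tree search. In *AAAI*, 2014.

[12] C. Gelada, S. Kumar, J. Buckman, O. Nachum, and M. G. Bellemare. DeepMDP: Learning continuous latent space models for representation learning. In *ICML*, 2019.

[13] M. Abért and G. Elek. Dynamical properties of profinite actions. *Ergodic Theory and Dynamical Systems*, 32:1805–1835, 2012.

[14] Y. Kawada and K. Itô. On the probability distribution on a compact group. I. *Proceedings of the Physico-Mathematical Society of Japan*, 22:977–998, 1940.

[15] M. Kassabov. Symmetric groups and expander graphs. *Inventiones Mathematicae*, 170:327–354, 2007.

[16] N. Ferns, P. Panangaden, and D. Precup. Metrics for finite Markov decision processes. In *UAI*, pages 162–169, 2004.
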